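# Root-n Estimation of Semiparametric Binary Response Models with Discrete Regressors and Many Group Effects

Claude

*Autonomous unpublished manuscript*

**Abstract:** When all regressors of a binary response model are discrete and the error distribution is unknown, the coefficients are in general only partially identified. We show that one regressor with many categories can restore the parametric rate, even though each category has its own unknown effect. We assume that the errors are independent of the regressors, with a distribution function of Hölder smoothness $r>1$ and a locally positive density, and that the sample is balanced. The $J$ category effects must be spread, as evenly as random draws, over a range wider than that of the remaining index. If $J\asymp n^{\lambda}$, the remaining coefficients can be estimated up to scale at the rate $n^{-1/2}$, uniformly over the model, *if and only if* $1/(2r)<\lambda\le 1-1/r$. For $r>3/2$ we also find the minimax rate outside this window, up to a logarithm. In the interior of the window our estimator is asymptotically normal whenever the index is not confined to a lattice. The estimator extends to long dynamic panels and to models with a low-dimensional nonparametric control.

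**Key Words:** Binary Response, Discrete Regressors, Identified Set, Incidental Parameters, Minimax Rate.

## 1 Introduction

Since Manski (1975, 1985), binary choice has been studied without a parametric model for the unobserved shock. When the shock is independent of the regressors, the coefficients can be estimated up to scale at the parametric rate (Han 1987; Sherman 1993; Ichimura 1993; Klein and Spady 1993). These results need a continuous regressor that enters the index linearly. Khan, Komarova and Nekipelov (2024), henceforth KKN, study the case in which every regressor is discrete. Under independence, their Section 6.1 describes the identified set by the ordering of the choice probabilities. It is a point only if enough of these probabilities are exactly tied, and at ties the rank estimator converges to a random set.

Discrete data often include a regressor with many categories, such as a region, a market or an experimental site. Its categories have no known order or spacing, so each receives its own coefficient. In this paper we ask whether such a regressor can replace the missing continuous one. With few categories the partial identification problem of KKN remains. With many there is an incidental parameter problem, made harder by the unknown error distribution. We determine when there is room between the two.

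We evaluate estimators by versions of the two criteria of KKN. *Sharpness* concerns the distance from the estimator to the identified set. *Robustness* concerns whether the guarantees survive when the coefficients drift with the sample size.

Suppose there are $J$ groups, with $T$ observations per group at each value of the other regressors, and put $n=JT$. Let the error distribution function have smoothness $r$, with a density bounded away from zero on the relevant range. Let the group effects be evenly spread, at resolution $\delta$, over an interval longer than the range of the remaining index. For $r>3/2$ we construct an estimator whose error is at most of order

$$n^{-1/2}+\delta^{r}+T^{-r/2}. \tag{1.1}$$

The bound is uniform over all coefficient values, including those at which the error distribution is not identified. When $\delta$ is at least a large multiple of $\log J/J$ and $J$ is at most polynomial in $T$, no estimator improves on (1.1), except possibly by a logarithm in the last term. Effects drawn at random from a positive continuous density have $\delta\asymp\log J/J$. At this resolution, with $J\asymp n^\lambda$, root-$n$ estimation is possible exactly when

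$$\frac1{2r}<\lambda\le 1-\frac1r .$$

The window is non-empty exactly when $r>3/2$, and it fills $(0,1)$ as $r$ grows. In its interior the estimator is asymptotically normal at every interior parameter value whose index is nonlattice. The estimator uses the constants that define the model, including $r$ and $\delta$.

Our results build on several literatures. Identification with discrete regressors is studied by Bierens and Hartog (1988), Manski (1988) and Komarova (2013). Recent work estimates or covers the resulting sets (KKN; Khan, Komarova and Nekipelov 2026; Rosen and Ura 2025; Horowitz and Lee 2025), and does not point-estimate generic coefficients from discrete regressors. Horowitz and Härdle (1996) estimate the coefficients of discrete regressors with the help of a continuous linear one. Bias corrections for long panels, such as Hahn and Newey (2004), use a known error distribution. Gao (2020) identifies an unknown error distribution in a network model from the additivity of two fixed effects.

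The identification idea that we use is not new. That several shifted copies of an unknown curve determine the ratios of the shifts goes back to Levine (1970). Related arguments appear in Ridder (1990) and D'Haultfœuille and Février (2015). Our Theorem 2.1 is a smooth version of the classical formula for a rotation number as a mean displacement (Katok and Hasselblatt 1995). What we add is the estimation theory, which to our knowledge is new. Our first step adapts local polynomial fitting with mismeasured regressors (Delaigle, Fan and Carroll 2009) so as to obtain a plug-in property in the sense of Bickel and Ritov (2003). Our lower bound uses moment matching, as in Lepski, Nemirovski and Spokoiny (1999), at the scale $(T\log J)^{-1/2}$ familiar from binomial mixtures (Vinayak, Kong, Valiant and Kakade 2019).

Section 2 presents the model and the identity behind the estimator. Section 3 defines the estimator and studies its sharpness and robustness. Section 4 gives the lower bounds. Section 5 treats panel data and nonparametric controls, and Section 6 concludes. Proofs are in the Appendix.

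## 2 Model and Identification

Consider the model

$$Y=\mathbf 1\left(X'\beta+\tau_W-\epsilon\ge 0\right), \tag{2.1}$$

where $W\in\{1,\dots,J\}$ is the group and $X$ takes distinct values $x_0,\dots,x_S\in\mathbb R^K$, $K\ge2$. Let $F$ be the distribution function of $\epsilon$, $f$ its density and $Q=F^{-1}$. Write

$$v_s=x_s'\beta,\qquad v_-=\min_s v_s,\qquad v_+=\max_s v_s,\qquad p_{js}=F(\tau_j+v_s),\qquad u_j=p_{j0}.$$

We call $u_j$ the *baseline probability* of group $j$.

Fix constants $r>1$, $L>1$ and $\kappa>0$. Fix an interval $U=[u_*,u^*]$ with $U^+=[u_*-\kappa,u^*+\kappa]\subset(0,1)$. Put $\ell=\lceil r\rceil-1$. The $C^r$ norm is the sum of the supremum norms of the derivatives of order at most $\ell$ and the Hölder seminorm, with exponent $r-\ell$, of the $\ell$-th derivative. The resolution $\delta\in(0,\kappa]$ may vary with $J$ and $T$.

**Assumption 1.**

- (i) *There are $T$ observations in each cell $(W,X)=(j,x_s)$. The errors are i.i.d. with distribution function $F$, and the effects $\tau_j$ are unknown constants.*
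- (ii) *$x_0=0$, $x_1=(1,0,\dots,0)'$, and the $x_s$ span $\mathbb R^K$. Also $\beta=(1,\alpha')'$, where $\alpha$ lies in a compact convex set $\mathcal A\subset\mathbb R^{K-1}$ with non-empty interior.*
- (iii) *$F$ is strictly increasing, $\|F\|_{C^r(\mathbb R)}\le L$, and $f\ge 1/L$ on $\mathcal I=Q(U^+)+[v_--\kappa,\,v_++\kappa]$.*
- (iv) *$Q(u^*)-Q(u_*)\ge v_+-v_-+\kappa$.*
- (v) *Every interval of length $\delta$ in $U^+$ contains between $\delta J/L$ and $L\delta J$ of the points $u_1,\dots,u_J$.*

We put $n=JT$, which is proportional to the sample size. If cell counts differ, one can keep $T$ observations per cell, with $T$ the smallest count.

Part (ii) fixes location and scale, so that $v_0=0$ and $v_1=1$. It can be arranged by an affine change of regressors once one contrast is known to be positive. We write $v_s(a)=x_s'(1,a')'$ for a candidate value $a$.

Normal and logistic errors satisfy (iii) and (iv) for every $r$, with suitable constants. Parts (iv) and (v) say that the groups differ by more than the other regressors can move the index. If the $\tau_j$ are drawn independently from a positive continuous density, then (v) holds with probability approaching one for $\delta=L\log J/J$ and large $L$.

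Let $\mathcal M$ be the set of structures $(\alpha,F,\tau_1,\dots,\tau_J)$ that satisfy Assumption 1. The identified set $\mathcal A_0$ consists of the values of $\alpha$ in those structures of $\mathcal M$ that generate the true $p_{js}$.

**Definition 1 (Illustrative Design).** *An experiment with a control arm and two treatments is run at $J$ sites, and $Y=\mathbf 1(D_1+\alpha D_2+\tau_W-\epsilon\ge0)$, where $D_1,D_2$ are the treatment dummies.*

With one site and $0<\alpha<1$, the ordering of the three choice probabilities reveals only that $\alpha\in(0,1)$. With many sites, a treatment arm at one site is nearly tied with the control arm at another. These near ties occur at every value of $\alpha$, and they are the information that we use.

To describe them, note that the points $(u_j,p_{js})$ lie on the curve

$$\varphi_s(u)=F(Q(u)+v_s),\qquad\text{which satisfies}\qquad Q\circ\varphi_s-Q=v_s. \tag{2.2}$$

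One might try to solve (2.2) for $Q$ and then read off $v_s$. That problem is ill-posed. Call the index *lattice* if all the $v_s$ are rational, say multiples of $1/m$. Let $\Psi$ be a smooth increasing map such that $\Psi(z)-z$ has period $1/m$. Then $(F\circ\Psi^{-1},\Psi(\tau_j))$ generates the same probabilities as $(F,\tau_j)$. In the Illustrative Design, $F$ is therefore unidentified on a dense set of values of $\alpha$, however many sites there are.

The coefficients escape this problem. Shifting $F$ and the effects together, normalize $Q(u_*)=0$. Fix a smooth nondecreasing function $H$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[\kappa,\infty)$, and define

$$w_s(u)=\left[H(Q(u)+v_-)-H(Q(u)+v_--v_s)\right]Q'(u),\qquad u\in U. \tag{2.3}$$

**Theorem 2.1.** *Suppose Assumption 1 (ii)–(iv) holds. Take any continuous $q:[0,1]\to\mathbb R$ and any $a\in\mathbb R^{K-1}$, and put $e_s=q\circ\varphi_s-q-v_s(a)$. Then*

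$$v_s-v_s(a)=\Gamma_s(e):=\int_U\left(e_s w_1-e_1w_s\right)du,\qquad s=1,\dots,S. \tag{2.4}$$

Identity (2.4) has no remainder, and $q$ need not be close to $Q$. Any pair $(q,a)$ whose residuals have small smooth averages thus has $a$ close to $\alpha$. Smooth averages of a curve can be estimated at the parametric rate even when the curve cannot.

## 3 A Three-Step Estimator

In this section $r>3/2$.

### 3.1 Definition of the estimator

Put $\rho=\min(r,2)$. Fix $\sigma\in(1/2,\rho-1)$ and $\mu\in(1/(2r),1/3)$, and let

$$h=\max\{\delta,\,T^{-1/2},\,n^{-\mu}\},\qquad \iota=(1-3\mu)/4,\qquad \bar k=2+\lceil1/\iota\rceil .$$

**Step 1: the curves.** We fit local polynomials, correcting for the fact that $u_j$ is estimated. Split every cell into folds $0,\dots,\bar k$ of size $T'=\lfloor T/(\bar k+1)\rfloor$. If $T'<2\ell$, report any point of $\mathcal A$. Let $\hat p^{(k)}_{js}$ be the frequency of $Y=1$ in fold $k$ of cell $(j,s)$.

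Partition $U$ into $\lceil|U|/h\rceil$ equal bins $I_b$ with centers $c_b$, and put

$$z_b(u)=\left(\Big(\frac{u-c_b}{h}\Big)^i\right)_{i=0}^{\ell},\qquad \xi_{bj}=\frac{u_j-c_b}{h},\qquad \omega_{bj}=\frac1{Jh}\exp\Big(-\frac{|\hat p^{(0)}_{j0}-c_b|}{h}\Big).$$

Let $\hat\xi^{(k)}_{bj,i}$ be the average of $\prod_{t\in B}\{(Y_t-c_b)/h\}$ over all $i$-element subsets $B$ of fold $k$ of cell $(j,0)$. It is unbiased for $\xi_{bj}^i$. For $k\ge1$ and $s\ge1$ define

$$\hat M_b^{(k)}=\Big(\sum_j\omega_{bj}\hat\xi^{(k)}_{bj,i+i'}\Big)_{i,i'=0}^{\ell},\qquad \hat N_{bs}^{(k)}=\Big(\sum_j\omega_{bj}\hat\xi^{(k)}_{bj,i}\,\hat p^{(k)}_{js}\Big)_{i=0}^{\ell}.$$

Let $P_b$ be the inverse of $\hat M_b^{(1)}$, or zero if that matrix is singular. Starting from $\theta^{(1)}_{bs}=0$, compute

$$\theta^{(k)}_{bs}=\theta^{(k-1)}_{bs}+P_b\left(\hat N^{(k)}_{bs}-\hat M^{(k)}_b\theta^{(k-1)}_{bs}\right),\qquad k=2,\dots,\bar k. \tag{3.1}$$

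Set $\hat\varphi_s(u)=z_b(u)'\theta_{bs}^{(\bar k)}$ on $I_b$. Using a new fold in each round avoids the bias that direct inversion would create.

**Step 2: a preliminary solution.** Measure a residual by its smooth averages:

$$\|e\|_*=\sup\Big\{\Big|\int_U\psi e\Big|:\ \|\psi\|_{C^\sigma(U)}\le1\Big\}.$$

By Assumption 1 (iii), the restriction of $Q$ to $F(\mathcal I)$ has an extension $\bar Q$ with $\|\bar Q\|_{C^\rho(\mathbb R)}\le\bar L$, where $\bar L$ depends only on the fixed constants. Let $\mathcal Q=\{q:\|q\|_{C^\rho(\mathbb R)}\le\bar L,\ q(u_*)=0\}$, and let $(\tilde Q,\tilde\alpha)$ be a measurable solution of the convex program

$$\min_{q\in\mathcal Q,\ a\in\mathcal A}\ \max_{1\le s\le S}\ \|q\circ\hat\varphi_s-q-v_s(a)\|_* . \tag{3.2}$$

The minimum is attained by the Arzelà–Ascoli theorem.

**Step 3: a correction.** Put $\hat e_s=\tilde Q\circ\hat\varphi_s-\tilde Q-v_s(\tilde\alpha)$. Let $\hat w_s$ be (2.3) evaluated at $(\tilde Q,\tilde\alpha)$. Following (2.4), set

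$$\hat v_s=v_s(\tilde\alpha)+\int_U(\hat e_s\hat w_1-\hat e_1\hat w_s)\,du,\qquad \hat\alpha=\arg\min_{a\in\mathcal A}\sum_{s=1}^S(\hat v_s-v_s(a))^2 .$$

### 3.2 Sharpness of the estimator

Let $R_n=n^{-1/2}+\delta^r+T^{-r/2}$.

**Theorem 3.1.** *Let $r>3/2$. For every $\varepsilon>0$ there is a constant $C$, not depending on $J$, $T$ or $\delta$, such that*

$$\sup_{\mathcal M}\ \mathbb P\left(|\hat\alpha-\alpha|>CR_n\right)\le\varepsilon .$$

*The identified set has diameter $O(\delta^r)$. Hence the Hausdorff distance between $\{\hat\alpha\}$ and $\mathcal A_0$ is $O_p(R_n)$, uniformly over $\mathcal M$.*

The theorem covers ties, near ties and lattice values alike. The estimator never has to decide whether a tie is present.

### 3.3 Robustness of the estimator

Because Theorem 3.1 is uniform, its rate holds along every drifting sequence of parameters. At nonlattice values, which have full Lebesgue measure, a normal approximation also holds along every drifting sequence.

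**Theorem 3.2.** *Let $r>3/2$. Consider a sequence of structures in $\mathcal M$ with fixed $F$, with $n\to\infty$, and with $\sqrt n\,(\delta^r+T^{-r/2})\to0$. Suppose their coefficients $\alpha_n$ converge to an interior point $\alpha_\infty$ of $\mathcal A$ at which some $v_s(\alpha_\infty)$ is irrational. Then*

$$V_n^{-1/2}\sqrt n\,(\hat\alpha-\alpha_n)\ \xrightarrow{d}\ \mathcal N(0,I_{K-1})$$

*for non-random matrices $V_n$ whose eigenvalues are bounded away from zero and infinity.*

Inference needs no estimate of $V_n$. Split each cell into a fixed number $B\ge2$ of equal parts and compute the estimator on each part. The $B$ estimates are i.i.d. and Theorem 3.2 applies to each. Their $t$-statistic for any coordinate therefore converges to Student's law with $B-1$ degrees of freedom, as in Ibragimov and Müller (2010).

## 4 Optimality of the Rate

The next result applies to all estimators, and to every $r>1$.

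**Theorem 4.1.** *Let $r>1$ and let $L$ be sufficiently large. For every $A>0$ there are $c>0$ and $n_0$ with the following property. If $n\ge n_0$, $2\le J\le T^A$ and $L\log J/J\le\delta\le\kappa$, then every estimator $\check\alpha$ satisfies*

$$\sup_{\mathcal M}\ \mathbb P\left(|\check\alpha-\alpha|\ge c\left\{n^{-1/2}+\delta^r+(T\log n)^{-r/2}\right\}\right)\ge\frac14 .$$

The term $\delta^r$ is the cost of partial identification: the proof exhibits observationally equivalent structures that far apart. The last term is the cost of the incidental parameters. The group effects can be arranged, on a scale too fine to detect with $T$ observations, so as to imitate a change in $\alpha$.

Combining the two bounds gives our main result.

**Theorem 4.2.** *Let $r>1$, let $L$ be sufficiently large, and let $\delta=L\log J/J$. Suppose $J\asymp n^\lambda$ with $0<\lambda<1$. An estimator with error $O_p(n^{-1/2})$ uniformly over $\mathcal M$ exists if and only if*

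$$\frac1{2r}<\lambda\le1-\frac1r .$$

*For $r>3/2$ the minimax rate is $n^{-\min\{1/2,\ \lambda r,\ (1-\lambda)r/2\}}$, up to logarithmic factors.*

With a Lipschitz error density, for example, $r=2$ and the condition is $1/4<\lambda\le1/2$.

## 5 Extensions

### 5.1 Discrete choice models for panel data

Reading groups as individuals, (2.1) is a long static panel with fixed effects. It is the model of Manski (1987) with stationary errors strengthened to i.i.d. errors. The results also cover the dynamic model of Honoré and Kyriazidou (2000),

$$Y_{jt}=\mathbf 1\left(X_{jt}'\beta+\gamma Y_{j,t-1}+\tau_j-\epsilon_{jt}\ge0\right),\qquad t=1,\dots,T_0 . \tag{5.1}$$

Treat the pair $(X_{jt},Y_{j,t-1})$ as the discrete regressor, so that $\gamma$ is a coordinate of $\alpha$.

**Theorem 5.1.** *Condition on the regressors $X_{jt}$, the effects and the initial outcomes, and suppose the errors in (5.1) are then i.i.d. with distribution function $F$. Let Assumption 1 (ii)–(v) hold for the extended regressor, with $r>3/2$. Suppose that, for a fixed $c_1>0$, every individual faces each value of $X$ in at least $c_1T_0$ periods and all choice probabilities lie in $[c_1,1-c_1]$. Compute $\hat\alpha$ from the first $T=\lfloor c_1^2T_0/2\rfloor$ visits to each cell.*

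*If $T_0\to\infty$ and $\log J=o(T_0)$, then $\hat\alpha-\alpha=O_p(R_n)$. Under the further conditions of Theorem 3.2, its conclusion holds.*

A single binary regressor is thus enough to estimate state dependence relative to its own coefficient, with $F$ unknown.

### 5.2 A nonparametric control

Now let $W\in[0,1]^d$ and $Y=\mathbf 1(X'\beta+g(W)-\epsilon\ge0)$, with $g$ and $F$ unknown and $\epsilon$ independent of $(X,W)$. Horowitz (2001) and Horowitz and Mammen (2007) estimate additive models with an unknown link from two or more continuous components. Here there is only one.

**Theorem 5.2.** *Let $d\le3$, and let Assumption 1 (ii)–(iv) hold with $r>\max\{2,4/(4-d)\}$. Suppose $g$ is Lipschitz, each $x_s$ has positive probability, and $W$ given $X=x_s$ has a Lipschitz density bounded away from zero. Suppose that, under the uniform law on $[0,1]^d$, the variable $F(g(W))$ has a density bounded away from zero and infinity on a neighborhood of $U^+$.*

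*Then an i.i.d. sample of size $n$ yields an estimator with $\hat\alpha-\alpha=O_p(n^{-1/2})$. If $\alpha$ is interior and the index is nonlattice, the estimator is asymptotically normal as in Theorem 3.2.*

## 6 Conclusions

In binary response models with independent errors, a discrete regressor with many categories can take the place of a continuous one. When its effects are sufficiently dispersed, we have characterized the polynomial growth rates of the number of categories that permit root-$n$ estimation. The rate does not require identification of the error distribution, because identity (2.4) bounds the error in the coefficients by smooth averages of residuals.

Some questions remain open. Our bounds differ by the factor $(\log n)^{r/2}$ in the incidental parameter term. We have not derived a limit law at lattice values or an estimator that adapts to $r$. The estimator relies heavily on sample splitting, and we make no claim about its efficiency.

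## References

Bickel, P. J., and Y. Ritov (2003): "Nonparametric Estimators Which Can Be 'Plugged-in'," *Annals of Statistics*, 31.

Bierens, H. J., and J. Hartog (1988): "Non-linear Regression with Discrete Explanatory Variables, with an Application to the Earnings Function," *Journal of Econometrics*, 38.

Delaigle, A., J. Fan, and R. J. Carroll (2009): "A Design-Adaptive Local Polynomial Estimator for the Errors-in-Variables Problem," *Journal of the American Statistical Association*, 104.

D'Haultfœuille, X., and P. Février (2015): "Identification of Nonseparable Triangular Models with Discrete Instruments," *Econometrica*, 83.

Gao, W. Y. (2020): "Nonparametric Identification in Index Models of Link Formation," *Journal of Econometrics*, 215.

Hahn, J., and W. Newey (2004): "Jackknife and Analytical Bias Reduction for Nonlinear Panel Models," *Econometrica*, 72.

Han, A. K. (1987): "Non-parametric Analysis of a Generalized Regression Model," *Journal of Econometrics*, 35.

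Honoré, B. E., and E. Kyriazidou (2000): "Panel Data Discrete Choice Models with Lagged Dependent Variables," *Econometrica*, 68.

Horowitz, J. L. (2001): "Nonparametric Estimation of a Generalized Additive Model with an Unknown Link Function," *Econometrica*, 69.

Horowitz, J. L., and W. Härdle (1996): "Direct Semiparametric Estimation of Single-Index Models with Discrete Covariates," *Journal of the American Statistical Association*, 91.

Horowitz, J. L., and S. Lee (2025): "Binary Classification with the Maximum Score Model and Linear Programming," arXiv:2507.19654.

Horowitz, J. L., and E. Mammen (2007): "Rate-Optimal Estimation for a General Class of Nonparametric Regression Models with Unknown Link Functions," *Annals of Statistics*, 35.

Ibragimov, R., and U. K. Müller (2010): "t-Statistic Based Correlation and Heterogeneity Robust Inference," *Journal of Business & Economic Statistics*, 28.

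Ichimura, H. (1993): "Semiparametric Least Squares (SLS) and Weighted SLS Estimation of Single-Index Models," *Journal of Econometrics*, 58.

Katok, A., and B. Hasselblatt (1995): *Introduction to the Modern Theory of Dynamical Systems*. Cambridge University Press.

Khan, S., T. Komarova, and D. Nekipelov (2024): "Sharp and Robust Estimation of Partially Identified Discrete Response Models," arXiv:2310.02414.

Khan, S., T. Komarova, and D. Nekipelov (2026): "Random Set Quantile Estimation of Partially Identified Discrete Response Models," arXiv:2606.02200.

Klein, R. W., and R. H. Spady (1993): "An Efficient Semiparametric Estimator for Binary Response Models," *Econometrica*, 61.

Komarova, T. (2013): "Binary Choice Models with Discrete Regressors: Identification and Misspecification," *Journal of Econometrics*, 177.

Lepski, O., A. Nemirovski, and V. Spokoiny (1999): "On Estimation of the $L_r$ Norm of a Regression Function," *Probability Theory and Related Fields*, 113.

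Levine, M. V. (1970): "Transformations That Render Curves Parallel," *Journal of Mathematical Psychology*, 7.

Manski, C. F. (1975): "Maximum Score Estimation of the Stochastic Utility Model of Choice," *Journal of Econometrics*, 3.

Manski, C. F. (1985): "Semiparametric Analysis of Discrete Response," *Journal of Econometrics*, 27.

Manski, C. F. (1987): "Semiparametric Analysis of Random Effects Linear Models from Binary Panel Data," *Econometrica*, 55.

Manski, C. F. (1988): "Identification of Binary Response Models," *Journal of the American Statistical Association*, 83.

Ridder, G. (1990): "The Non-parametric Identification of Generalized Accelerated Failure-Time Models," *Review of Economic Studies*, 57.

Rosen, A. M., and T. Ura (2025): "Finite Sample Inference for the Maximum Score Estimand," *Review of Economic Studies*; arXiv:1903.01511.

Sherman, R. P. (1993): "The Limiting Distribution of the Maximum Rank Correlation Estimator," *Econometrica*, 61.

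Vinayak, R. K., W. Kong, G. Valiant, and S. Kakade (2019): "Maximum Likelihood Estimation for Learning Populations of Parameters," *Proceedings of the 36th International Conference on Machine Learning*.

## A Appendix

Positive constants $c$ and $C$ may change from line to line. They do not depend on $J$, $T$, $\delta$ or the structure, and $O_p$ bounds are uniform in the same sense. For a random variable, $\|\cdot\|_p$ is the $L^p$ norm, with $p\ge2$ fixed but arbitrary.

By Assumption 1 (iii), $Q$ is bounded in $C^r(F(\mathcal I))$, each $\varphi_s$ is bounded in $C^r(U^+)$, and $\varphi_s(U^+)\subset[\kappa/L,1-\kappa/L]$.

### A.1 Proofs in Sections 2 and 3

**Proof of Theorem 2.1.** Put $H_0(z)=H(z+v_-)$ and $A_s(z)=H_0(z)-H_0(z-v_s)$. Then $\int_{\mathbb R} A_s=v_s$. Also $A_s$ vanishes outside $[0,v_+-v_-+\kappa]$, which lies in $Q(U)$ by Assumption 1 (iv). Substituting $u=F(z)$ gives, for any $s$ and $t$,

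$$\int_U(q\circ\varphi_s-q)\,w_t\,du=\int_{\mathbb R}\left[q(F(z+v_s))-q(F(z))\right]A_t(z)\,dz=\int_{\mathbb R}q(F(z))\left[A_t(z-v_s)-A_t(z)\right]dz .$$

The last bracket equals $H_0(z-v_s)+H_0(z-v_t)-H_0(z)-H_0(z-v_s-v_t)$, which is symmetric in $s$ and $t$. So the terms of $\Gamma_s(e)$ that involve $q$ cancel. What remains is $-v_s(a)v_1+v_1(a)v_s=v_s-v_s(a)$. $\blacksquare$

The next lemma analyzes Step 1. For use in Section 5.2 it allows an approximation error $\Delta$, which is zero under Assumption 1.

**Lemma A.1.** *Let $r>3/2$ and let Assumption 1 (ii)–(v) hold. Suppose the cells contain $T$ independent Bernoulli outcomes each, with means $p_{js}$ such that $p_{j0}=u_j$ and $|p_{js}-\varphi_s(u_j)|\le\Delta\le h$ whenever $u_j\in U^+$. If $h$ is below a small constant $h_0$, then as $n\to\infty$*

$$\|\hat\varphi_s-\varphi_s\|_{L^2(U)}=O_p\big(h^r+\Delta+(nh)^{-1/2}\big),\qquad \|\hat\varphi_s-\varphi_s-Z_s\|_*=O_p\big(h^r+\Delta+n^{-1/2-\iota}\big),$$

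*where $Z_s$, defined in (A.6), satisfies $\mathbb E\|Z_s\|_*\le Cn^{-1/2}$. For non-random $\psi$, the integral $\int_U\psi Z_s$ is a sum of $J$ centered terms. The $j$-th depends only on group $j$ and has $L^3$ norm at most $C\|\psi\|_\infty J^{-1}T^{-1/2}$.*

**Proof.** Fix $s\ge1$. Since $h\le h_0$, both $T$ and $n$ are large. Put $\nu=1/(h\sqrt T)\le1$.

*(a) Moments.* Assumption 1 (v), $h\ge\delta$ and the spacing of the bins give

$$\sum_je^{-|\xi_{bj}|/2}\le CJh,\qquad \sum_be^{-|\xi_{bj}|/2}\le C. \tag{A.1}$$

In the first sum, the groups with $u_j\notin U^+$ contribute at most $Je^{-\kappa/(2h)}$.

By Hoeffding's inequality, $(\hat p^{(0)}_{j0}-u_j)/h$ is sub-Gaussian with scale $C\nu$. Hence

$$Jh\,\mathbb E\omega_{bj}\ge ce^{-|\xi_{bj}|},\qquad Jh\|\omega_{bj}\|_p\le Ce^{-|\xi_{bj}|},\qquad Jh\|\omega_{bj}-\mathbb E\omega_{bj}\|_p\le C\nu e^{-|\xi_{bj}|}. \tag{A.2}$$

Consider the centered outcomes $Y_t-u_j$ in one fold of cell $(j,0)$. Their power sum of degree $l\ge1$ has $L^p$ norm at most $CT^{l/2}$. By Newton's identities and Hölder's inequality, so does their elementary symmetric polynomial of degree $l\le2\ell$. The average of their products over $l$-element subsets thus has norm at most $CT^{-l/2}$. Writing $(Y_t-c_b)/h=\xi_{bj}+(Y_t-u_j)/h$ and expanding the products, we get

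$$\|\hat\xi^{(k)}_{bj,i}-\xi_{bj}^i\|_p\le C\nu(1+|\xi_{bj}|)^{i},\qquad i\le2\ell . \tag{A.3}$$

*(b) The matrices.* Let $\bar M_b=\mathbb E\hat M_b^{(k)}=\sum_j(\mathbb E\omega_{bj})z_b(u_j)z_b(u_j)'$. Each of the intervals $[c_b+2ih,c_b+(2i+1)h]$, $i=0,\dots,\ell$, lies in $U^+$ and contains at least $cJh$ of the $u_j$. Taking one point from each gives a Vandermonde matrix in the $\xi_{bj}$ whose least singular value is at least $c$. Summing over disjoint choices and using (A.2) yields $\bar M_b\succeq cI$.

For independent centered $V_j$, the Marcinkiewicz–Zygmund inequality gives $\|\sum V_j\|_p\le C(\sum\|V_j\|_p^2)^{1/2}$. With (A.1)–(A.3) it implies

$$\|\hat M_b^{(k)}-\bar M_b\|_p\le C\nu(Jh)^{-1/2}=C(nh^3)^{-1/2}\le Cn^{-2\iota}.$$

Take $p$ large and apply Markov's inequality to the at most $n$ bins. With probability at least $1-C/n$, all the $\hat M_b^{(k)}$ are within $n^{-\iota}$ of $\bar M_b$. On this event $\mathcal E$, writing $E_b^{(k)}=I-P_b\hat M_b^{(k)}$, we have

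$$|P_b-\bar M_b^{-1}|\le Cn^{-\iota},\qquad |E_b^{(k)}|\le Cn^{-\iota}.$$

*(c) Bias and noise.* Let $\theta_b=(h^i\varphi_s^{(i)}(c_b)/i!)_{i=0}^{\ell}$. For every $j$,

$$|p_{js}-z_b(u_j)'\theta_b|\le Ch^r|\xi_{bj}|^r+\Delta,\qquad |p_{js}-\theta_{b,0}|\le Ch(1+|\xi_{bj}|).$$

For $u_j\in U^+$ this is Taylor's theorem. For the other groups the left sides are bounded and $h|\xi_{bj}|\ge\kappa$.

Write

$$\hat N^{(k)}_{bs}-\hat M_b^{(k)}\theta_b=B_b+\zeta_b^{(k)},\qquad B_b=\sum_j\omega_{bj}z_b(u_j)\left(p_{js}-z_b(u_j)'\theta_b\right).$$

By (A.1) and (A.2), $\|B_b\|_2\le C(h^r+\Delta)$. The noise is a sum $\zeta_b^{(k)}=\sum_j\zeta_{bj}^{(k)}$ over groups. Given all folds other than $k$, the arrays $(\zeta^{(k)}_{bj})_b$ are centered and independent across $j$. Component $i$ of $\zeta^{(k)}_{bj}$ is $\omega_{bj}$ times the centered version of

$$\hat\xi^{(k)}_{bj,i}\left(\hat p^{(k)}_{js}-\theta_{b,0}\right)-\sum_{i'=1}^{\ell}\theta_{b,i'}\,\hat\xi^{(k)}_{bj,i+i'} .$$

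Since $|\theta_{b,i'}|\le Ch$ for $i'\ge1$ and $h\nu=T^{-1/2}$, (A.2) and (A.3) give

$$\|\zeta^{(k)}_{bj}\|_p\le C(Jh)^{-1}T^{-1/2}e^{-|\xi_{bj}|/2}. \tag{A.4}$$

*(d) Averaging the noise.* Let $G_b$ be matrices of norm at most one that depend only on folds other than $k$. Put $Z(u)=z_b(u)'G_b\zeta_b^{(k)}$ on $I_b$. Conditional independence, (A.4), the Cauchy–Schwarz inequality and (A.1) give

$$\mathbb E\Big(\int_U\psi Z\Big)^2\le\frac{C}{(Jh)^2T}\sum_j\Big(\sum_be^{-|\xi_{bj}|/2}\int_{I_b}|\psi|\Big)^2\le\frac C{nh}\sum_b\Big(\int_{I_b}|\psi|\Big)^2\le\frac Cn\int_U\psi^2 .$$

Similarly $\mathbb E\int_UZ^2\le C/(nh)$.

Let $\mathcal D_l$ be the partition of $U$ into $2^l$ equal intervals. If $\|\psi\|_{C^\sigma}\le1$, its piecewise averages over $\mathcal D_l$ and $\mathcal D_{l-1}$ differ by at most $C2^{-l\sigma}$. Telescoping, and using $\sigma>1/2$,

$$\mathbb E\|Z\|_*\le C\sum_{l\ge0}2^{-l\sigma}\sum_{D\in\mathcal D_l}\mathbb E\Big|\int_DZ\Big|\le\frac C{\sqrt n}\sum_{l\ge0}2^{-l(\sigma-1/2)}\le\frac C{\sqrt n}. \tag{A.5}$$

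*(e) The recursion.* Solving (3.1) gives

$$\theta_{bs}^{(\bar k)}-\theta_b=-E_b^{(\bar k)}\cdots E_b^{(2)}\theta_b+\sum_{k=2}^{\bar k}G_b^{(k)}\left(B_b+\zeta_b^{(k)}\right),\qquad G_b^{(k)}=E_b^{(\bar k)}\cdots E_b^{(k+1)}P_b ,$$

where $G_b^{(\bar k)}=P_b$. Define

$$Z_s(u)=z_b(u)'\bar M_b^{-1}\zeta_b^{(\bar k)},\qquad u\in I_b. \tag{A.6}$$

On $\mathcal E$ the initial term is $O(1/n)$, by the choice of $\bar k$. The terms in $B_b$ and the Taylor remainder $z_b(u)'\theta_b-\varphi_s(u)$ are $O_p(h^r+\Delta)$ in $L^2(U)$, and hence in $\|\cdot\|_*$.

After subtracting $Z_s$, the coefficient of each $\zeta_b^{(k)}$ does not depend on fold $k$, and on $\mathcal E$ it has norm at most $Cn^{-\iota}$. Replace it by zero whenever it exceeds that bound. This changes nothing on $\mathcal E$ and allows us to apply (d). These terms are therefore $O_p(n^{-1/2-\iota})$ in $\|\cdot\|_*$ and $O_p((nh)^{-1/2})$ in $L^2(U)$.

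Applying (d) to $Z_s$ completes the norm bounds. The last assertion follows from (A.4) and the second bound in (A.1). $\blacksquare$

**Proof of Theorem 3.1.** If $h>h_0$ or $n$ is bounded, then $R_n$ is bounded away from zero and the claim holds because $\mathcal A$ is compact. Otherwise Lemma A.1 applies.

For every $q\in\mathcal Q$,

$$q\circ\hat\varphi_s-q\circ\varphi_s=(q'\circ\varphi_s)(\hat\varphi_s-\varphi_s)+O\left(|\hat\varphi_s-\varphi_s|^\rho\right). \tag{A.7}$$

Since $h\ge n^{-1/3}$, the remainder has $L^1(U)$ norm $O_p(h^r+n^{-\rho/3})$, and $\rho/3>1/2$. The functions $q'\circ\varphi_s$ are bounded in $C^{\rho-1}(U)$, so multiplication by them is bounded for $\|\cdot\|_*$. Also $h^r\le\delta^r+T^{-r/2}+n^{-\mu r}$ with $\mu r>1/2$. Therefore

$$D_n:=\max_s\sup_{q\in\mathcal Q}\|q\circ\hat\varphi_s-q\circ\varphi_s\|_*=O_p(R_n).$$

By (2.2), the criterion (3.2) is at most $D_n$ at $(\bar Q,\alpha)$. So $\|\hat e_s\|_*\le D_n$, and the population residuals $e_s=\tilde Q\circ\varphi_s-\tilde Q-v_s(\tilde\alpha)$ satisfy $\|e_s\|_*\le2D_n$.

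The weights $w_s$ and $\hat w_s$ are bounded in $C^{\rho-1}(U)$. Theorem 2.1 thus gives $|v_s(\tilde\alpha)-v_s|\le CD_n$, and the correction in Step 3 is also at most $CD_n$. The affine map $a\mapsto(v_s(a))_s$ is injective by Assumption 1 (ii). Hence $|\hat\alpha-\alpha|\le CD_n$.

Finally, take two structures in $\mathcal M$ with the same $p_{js}$. The estimator has the same law under both, for every $T$. With $\varepsilon=1/3$, it lies within $CR_n$ of both parameter values with positive probability. Letting $T\to\infty$ shows that they differ by at most $2C\delta^r$. $\blacksquare$

**Proof of Theorem 3.2.** Here $D_n=O_p(n^{-1/2})$ and $h^r=o(n^{-1/2})$. Also $J\to\infty$, because $\delta\to0$ and Assumption 1 (v) holds.

*(a) Consistency of $\tilde Q$.* Every subsequence has a further subsequence along which $D_n\to0$ almost surely. Along it $\tilde\alpha\to\alpha_\infty$ and $\|e_s\|_*\to0$. Let $q$ be any limit point of $\tilde Q$ in $C^1[0,1]$. In this step write $v_s=v_s(\alpha_\infty)$ and $I=Q(U)$. The function $\eta(z)=q(F(z))-z$ satisfies

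$$\eta(0)=0,\qquad \eta(z+v_s)=\eta(z)\quad\text{for all } z\in I \text{ and all } s .$$

Since $v_1=1<|I|$, the function $\eta$ agrees on the interval $I\cup(I+1)$ with a continuous function $\bar\eta$ of period one. The points $z\in I$ with $z+v_s\in I\cup(I+1)$ form an interval of length

$$|I|-\max(0,-v_s)-\max(0,v_s-1),$$

which exceeds one by Assumption 1 (iv). So $\bar\eta$ also has period $v_s$. Some $v_s$ is irrational, so $\bar\eta\equiv0$.

It follows that $q=Q$ on $U$ and on each $F(I+v_s)$. Hence $\hat w_s-w_s$ and $(\tilde Q'-Q')\circ\varphi_s$ tend to zero uniformly on $U$, in probability. They are bounded in $C^{\rho-1}(U)$ and $\sigma<\rho-1$, so they also tend to zero in $C^\sigma(U)$.

*(b) Linearization.* Now let $v_s=v_s(\alpha_n)$. By Theorem 2.1,

$$\hat v_s-v_s=\Gamma_s(\hat e-e)+\int_U\left[\hat e_s(\hat w_1-w_1)-\hat e_1(\hat w_s-w_s)\right].$$

The integral is $D_n\,o_p(1)$ by (a). Applying (A.7), (a) and Lemma A.1 to the first term gives

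$$\hat v_s-v_s=\int_U\left[w_1\,(Q'\circ\varphi_s)\,Z_s-w_s\,(Q'\circ\varphi_1)\,Z_1\right]+o_p(n^{-1/2}). \tag{A.8}$$

Since $\alpha_\infty$ is interior, with probability approaching one $\hat\alpha-\alpha_n$ is a fixed surjective linear map of $(\hat v_s-v_s)_{s\ge2}$. Let $V_n$ be $n$ times the covariance matrix of the same map of the integrals in (A.8). By Lemma A.1, $V_n$ is bounded. After scaling by $\sqrt n$, the third absolute moments of the $J$ independent summands add up to $O(J^{-1/2})$. Lyapunov's theorem gives the result once $V_n$ is bounded below.

*(c) The variance.* A unit linear combination of the coordinates puts a weight of absolute value at least $c$ on the integral (A.8) for some $s\ge2$. Outcomes at $x_s$ enter only through $\int\psi Z_s$, where $\psi=w_1\,(Q'\circ\varphi_s)$. This term is affine in the frequencies $\hat p_{js}^{(\bar k)}$, with coefficients

$$\pi_j=\sum_b\Big(\int_{I_b}\psi z_b\Big)'\bar M_b^{-1}\,\omega_{bj}\,\big(\hat\xi^{(\bar k)}_{bj,i}\big)_{i=0}^{\ell}.$$

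The vector $\sum_j(\mathbb E\omega_{bj})z_b(u_j)$ is the first column of $\bar M_b$, so $\sum_j\mathbb E\pi_j=\int_U\psi$. This is at least $1/L$, because $w_1\ge0$, $\int w_1=1$ and $Q'\ge1/L$. Groups with $u_j\notin U^+$ contribute $O(e^{-\kappa/(2h)})$ to the sum. For the other groups $p_{js}(1-p_{js})\ge c$.

Conditioning on all data except these frequencies, and using the Cauchy–Schwarz inequality, bounds the variance below by

$$\frac cT\sum_{j:\,u_j\in U^+}(\mathbb E\pi_j)^2\ge\frac c{JT}.\qquad\blacksquare$$

### A.2 Proofs in Section 4

**Proof of Theorem 4.1.** It suffices to treat the three terms separately. We use the two-point method. Suppose two priors each fix $\alpha$ and give $\mathcal M$ probability at least $9/10$, and the resulting laws of the data are within $1/5$ in total variation. Then at some structure in $\mathcal M$, any estimator errs by at least half the distance between the two values of $\alpha$ with probability at least $2/5-1/10>1/4$.

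*Preliminaries.* Let $F_0(z)=1/(1+e^{-\varsigma z})$. Choose $\varsigma\in(0,1]$ so small that $F_0^{-1}(U)$ has length at least $v_+-v_-+\kappa+1$ for all $\alpha\in\mathcal A$. We use distribution functions

$$F(z)=F_0\big(z+\eta\chi(mz)\big),\qquad \eta=c_0m^{-r}, \tag{A.9}$$

where $m\ge1$ and $\chi$ is smooth with period one. If $c_0$ is small relative to $\|\chi\|_{C^{\ell+1}}$, then $\|\eta\chi(m\,\cdot)\|_{C^r}\le1/2$. In that case $F$ satisfies Assumption 1 (iii)–(iv) for large $L$.

Fix an interior point $\alpha^\circ$ of $\mathcal A$ and put $\beta^\circ=(1,\alpha^{\circ\prime})'$. For $M>1$, consider the cube $\{b:|b-M\beta^\circ|_\infty\le1\}$. For $s\ne t$, the part of it where $(x_s-x_t)'b$ is within $\kappa_0$ of an integer has volume at most $C\kappa_0$. So for a small fixed $\kappa_0$, some $b$ in the cube avoids all these parts.

Put $m=b_1\in[M-1,M+1]$ and $\beta=b/m$. For $M$ above a constant $M_0\ge2$, the corresponding $\alpha$ lies in a fixed compact subset of the interior of $\mathcal A$. The phases $\vartheta_s=mv_s$ are $\kappa_0$-separated modulo one. We can therefore prescribe $\chi$ separately within $\kappa_0/4$ of each phase, with derivative bounds that do not depend on $M$.

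Finally, fix a unit vector $d^\circ\in\mathbb R^{K-1}$ and put $d_s=x_s'(0,d^{\circ\prime})'$. Note that $d_0=0$.

*The term $n^{-1/2}$.* Take $F=F_0$ and $u_j=(j-1/2)/J$. Assumption 1 (v) holds because $\delta J\ge L\log2\ge4$. The Kullback–Leibler divergence between the laws at $\alpha^\circ$ and at $\alpha^\circ+cn^{-1/2}d^\circ$ is at most $Cc^2$. Take $c$ small and apply Pinsker's inequality.

*The term $\delta^r$.* Take $M=M_0/\delta$, so that $m\ge1/\delta$. Let $\tau_j$ be $F_0^{-1}((j-1/2)/J)$ rounded to the nearest multiple of $1/m$. Rounding moves $F_0(\tau_j)$ by at most $\delta/8$, so Assumption 1 (v) still holds.

Let $\chi=-d_s$ within $\kappa_0/4$ of $\vartheta_s$. For small $c_0$ we have $m\eta|d_s|\le\kappa_0/4$, and (A.9) gives

$$F(\tau_j+v_s+\eta d_s)=F_0(\tau_j+v_s)\qquad\text{for all } j,s .$$

Thus $(\alpha,F_0,\tau)$ and $(\alpha+\eta d^\circ,F,\tau)$ belong to $\mathcal M$ and are observationally equivalent. Their coefficients differ by $\eta\asymp\delta^r$.

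*The term $(T\log n)^{-r/2}$.* Take $M=1+(S+2)\sqrt{T\log n}$, and fix an integer $k\ge1$ with $(k+1)(r-1)/2>A$. Choose $\chi$ with

$$\chi(\vartheta_s+t)=t^{(k+1)^s}\qquad\text{for } |t|\le\kappa_0/4,\quad s=0,\dots,S .$$

Both hypotheses use the distribution function (A.9). Their coefficients are $\alpha$ and $\alpha+\varepsilon\eta d^\circ$, where $\varepsilon$ is a small constant. In a group with effect $\tau$, the argument of $F_0$ in cell $s$ is $\tau+v_s+\eta D_s(m\tau)$ under the first hypothesis and $\tau+v_s+\eta\tilde D_s(m\tau)$ under the second, where

$$D_s(t)=\chi(t+\vartheta_s),\qquad \tilde D_s(t)=\varepsilon d_s+\chi(t+\vartheta_s+\varepsilon m\eta d_s).$$

These functions have period one, are bounded, and differ by at most $C\varepsilon$.

We first match moments. On $[-\kappa_0/4,\kappa_0/4]$, the monomials $D^{\mathbf i}=\prod_sD_s^{i_s}$ with $|\mathbf i|\le k$ are distinct powers of $t$. Their Gram matrix on that interval is thus fixed and invertible. Hence there is a function $\varrho$ of period one, equal to a combination of these monomials on that interval and to zero on the rest of the period, such that $|\varrho|\le C\varepsilon$ and

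$$\int_0^1R_{\mathbf i}(t)\,dt=0\quad\text{for all }|\mathbf i|\le k,\qquad\text{where } R_{\mathbf i}=(1+\varrho)D^{\mathbf i}-\tilde D^{\mathbf i}. \tag{A.10}$$

Fix $\varepsilon$ so that $|\varrho|\le1/2$.

Let $g_0$ be the standard normal density. Draw the effects independently, with density proportional to $g_0(\tau)(1+\varrho(m\tau))$ under the first hypothesis and with density $g_0$ under the second. In both cases $u_j$ has a density on $U^+$ between positive constants that do not depend on $k$ or $L$. Partition $U^+$ into intervals of length between $\delta/4$ and $\delta/2$. Chernoff's bound on these intervals shows that Assumption 1 (v) fails with probability at most $CJe^{-c\delta J}\le CJ^{1-cL}$. This is below $1/10$ for large $L$.

It remains to compare the laws. For $y\in\mathbb R^{S+1}$, let $\Pi_y$ be the probability vector of one group's data when the cell probabilities are $F_0(y_s)$. It extends holomorphically to $|\mathrm{Im}\,y_s|\le1$. For real $z$ and $|w|\le1$,

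$$|F_0(z+\mathrm iw)|+|1-F_0(z+\mathrm iw)|\le\frac1{\cos(w/2)}\le e^{w^2}.$$

So $|\Pi_y|_1\le\exp(T|\mathrm{Im}\,y|^2)$, where $|\cdot|_1$ is the sum of absolute values. Cauchy's estimates on polydiscs of radius $1/(2\sqrt T)$ give

$$|\partial^{\mathbf i}\Pi_y|_1\le CT^{|\mathbf i|/2}e^{2(S+1)Tw^2}\qquad\text{if }\max_s|\mathrm{Im}\,y_s|\le w\le\tfrac12,\quad |\mathbf i|\le k+1. \tag{A.11}$$

Write $\tau+v$ for the vector $(\tau+v_s)_s$. By Taylor's theorem and (A.11) with $w=0$, the two mixtures for one group, before normalization, differ by

$$\sum_{|\mathbf i|\le k}\frac{\eta^{|\mathbf i|}}{\mathbf i!}\int_{\mathbb R}g_0(\tau)\,R_{\mathbf i}(m\tau)\,\partial^{\mathbf i}\Pi_{\tau+v}\,d\tau+O\big((\eta\sqrt T)^{k+1}\big).$$

We have $\eta\sqrt T\le T^{-(r-1)/2}$, and $T\to\infty$ with $n$ because $J\le T^A$. The remainder is therefore $o(1/J)$.

Expand $R_{\mathbf i}$ in a Fourier series. Its coefficients are bounded, and the constant one vanishes by (A.10). Termwise integration is justified by Parseval's identity, applied to the periodization of the smooth factor. For frequency $l\ne0$, move the contour to $\mathrm{Im}\,\tau=\mathrm{sign}(l)\,w$, where $w=\sqrt{\log n/T}\le1/2$. There $|g_0(\tau)|\le2g_0(\mathrm{Re}\,\tau)$, and $mw\ge(S+2)\log n$. By (A.11), each summand above has norm at most

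$$Cn^{2(S+1)}\sum_{l\ne0}e^{-2\pi|l|mw}\le Cn^{-2}.$$

The two mixtures thus differ by $o(1/J)$ in $|\cdot|_1$. In particular, the normalizing constant of the first is $1+o(1/J)$. The groups are independent, so the laws of the whole sample are within $o(1)$ in total variation. The coefficients differ by $\varepsilon\eta\asymp(T\log n)^{-r/2}$. $\blacksquare$

**Proof of Theorem 4.2.** Here $\delta^r\asymp n^{-\lambda r}(\log n)^r$ and $T^{-r/2}\asymp n^{-(1-\lambda)r/2}$. Also $J\le T^A$ for some $A$ and all large $n$.

If $1/(2r)<\lambda\le1-1/r$, then $r>3/2$ and $R_n=O(n^{-1/2})$, so Theorem 3.1 gives the parametric rate. If $\lambda\le1/(2r)$, then $\sqrt n\,\delta^r\to\infty$. If $\lambda>1-1/r$, then $\sqrt n\,(T\log n)^{-r/2}\to\infty$. In these two cases Theorem 4.1 rules out the parametric rate. The last claim follows by comparing the two theorems. $\blacksquare$

### A.3 Proofs in Section 5

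**Proof of Theorem 5.1.** Attach to each individual $j$ and cell $s$ an independent infinite sequence of Bernoulli$(p_{js})$ variables. Generate the panel by using, in each period, the next unused variable of the current cell. This reproduces the law of (5.1). The first $T$ entries of all the sequences form a sample satisfying Assumption 1.

Fix an individual and a cell $(x,y)$. There are at least $c_1T_0-1$ periods $t\ge2$ with $X_{jt}=x$. For each of them, $Y_{j,t-1}=y$ has probability at least $c_1$ given the earlier outcomes. The number of visits therefore dominates a binomial variable with mean at least $c_1(c_1T_0-1)$.

By Chernoff's bound, some individual visits some cell fewer than $T$ times with probability at most $CJe^{-cT_0}\to0$. Outside that event the estimator equals the one computed from the first $T$ entries, so Theorems 3.1 and 3.2 apply. $\blacksquare$

**Proof of Theorem 5.2.** The condition on $r$ lets us choose $\lambda_0$ with $1/4<\lambda_0<(1-1/r)/d$, and $\mu\in(1/(2r),1/4)$. Partition $[0,1]^d$ into equal cubes of side $b_n\asymp n^{-\lambda_0}$, and treat the cubes as groups.

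By Chernoff's bound, with probability approaching one every cell contains at least $T=\lfloor cnb_n^d\rfloor$ observations. Keep the first $T$ in each, so that $JT\asymp n$. Given the cell memberships, the retained outcomes are independent Bernoulli variables. Their mean $p_{js}$ is the average of $F(g(W)+v_s)$ over cube $j$, under the density of $W$ given $x_s$.

Put $u_j=p_{j0}$ and $\delta=n^{-\mu}$. On cube $j$ we have $F\circ g=u_j+O(b_n)$, and $b_n=o(\delta)$. The condition on the law of $F(g(W))$ therefore gives Assumption 1 (v), after enlarging $L$.

For $u_j\in U^+$, the function $\varphi_s$ has a bounded second derivative near $u_j$. So on cube $j$,

$$F(g(w)+v_s)=\varphi_s(u_j)+\varphi_s'(u_j)\big(F(g(w))-u_j\big)+O(b_n^2).$$

The linear term is $O(b_n)$, and it averages to zero under the density given $x_0$. The normalized densities given $x_s$ and given $x_0$ have ratio $1+O(b_n)$ on the cube. Hence $|p_{js}-\varphi_s(u_j)|\le Cb_n^2$.

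Lemma A.1 now applies with $\Delta=Cb_n^2=o(n^{-1/2})$. The choices of $\lambda_0$ and $\mu$ also give $h^r=o(n^{-1/2})$. The proofs of Theorems 3.1 and 3.2 use the sampling model only through that lemma, formula (A.6), and the bound $p_{js}(1-p_{js})\ge c$ for $u_j\in U^+$. All three hold here, and both conclusions follow. $\blacksquare$
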